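# KNOT PLACEMENT BY LEAST SQUARES AND CONFIDENCE BANDS FOR REGRESSION SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the data may move the knots of a regression spline before its volume-of-tube confidence band fails. We consider undersmoothed splines of order $m\ge2$ and dimension $k$, with normal errors and a regular design. Each knot of a locally uniform sequence may move by a fraction $\eta\to0$ of the knot spacing. If $\eta\sqrt{\log k}\to0$, the band remains asymptotically valid under every placement rule. If $\eta\sqrt{\log k}\to\infty$ and the knots are placed by least squares, its coverage probability tends to zero. In that case the squared maximal standardized deviation exceeds $2\log k$ by $(2+o_P(1))\log^2(\eta\sqrt{\log k})/\log(1/\rho_m)$, where $-\rho_m$ is a zero of an Euler–Frobenius polynomial. No placement rule produces an asymptotically larger excess.

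*Key words and phrases.* Regression splines, free knots, confidence band, post-selection inference, Euler–Frobenius polynomial.

## 1. Introduction

Suppose that
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $x_i\in[0,1]$ are fixed and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma$ known. Fix $m\ge2$. For knots $t=\{0=t_0<\dots<t_{k_0+1}=1\}$, let $S(t)$ be the space of $C^{m-2}$ functions that are polynomials of degree less than $m$ between consecutive knots. Its dimension is $k=k_0+m$. Let $\hat f_t$ be the least squares fit from $S(t)$, and let $s_t(x)$ be the standard deviation of $\hat f_t(x)$ when $t$ is fixed. The band $\hat f_t\pm c\,s_t$ covers $f$ exactly when
$$M(t)=\sup_{0\le x\le1}\frac{|\hat f_t(x)-f(x)|}{s_t(x)}\le c.\tag{2}$$

Zhou, Shen and Wolfe (1998), hereafter ZSW, obtained $c$ from the tube formula of Hotelling (1939). Their theory concerns nonrandom, locally uniform knots, while their simulations use knots selected from the data. Local uniformity leaves some room, since it survives any displacement of the knots by a vanishing fraction of their spacing. It is natural to ask whether the band survives when the data choose that displacement.

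For knots that do not depend on the responses, local asymptotics and bands have been developed further by Huang (2003), Wang and Yang (2009), Krivobokova, Kneib and Claeskens (2010), Belloni et al. (2015) and Cattaneo, Farrell and Feng (2020). Bands that allow a single tuning parameter to be selected were studied by Chernozhukov, Chetverikov and Kato (2014), Yoo and van der Vaart (2017) and Armstrong and Kolesár (2018). For free knots, Stone and Huang (2002) obtained rates of convergence, and Mao and Zhao (2003) constructed pointwise intervals. Knowles and Siegmund (1989) applied tube methods to a nonlinear parameter of fixed dimension.

The idea of protecting against every selection rule by taking a supremum over models is that of Berk et al. (2013); see Bachoc, Leeb and Pötscher (2019) for predictions. For models with $s$ out of $p$ regressors, the general bound on the critical value has order $\sqrt{s\log(p/s)}$. Bachoc, Blanchard and Neuvial (2018) improved it under restricted isometry, a property that truncated powers with nearby knots do not have. These bounds are too coarse for our question, because a change of order one in $M(t)^2$ can already alter the coverage.

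In this paper each knot may move by a fraction $\eta\to0$ of the spacing. Under the knot and design conditions of ZSW, and with undersmoothing, we show that the threshold is $\eta\asymp(\log k)^{-1/2}$. Below it, the placement of the knots can be ignored. Above it,
$$\sup_tM(t)^2=2\log k+\frac{2+o_P(1)}{\log(1/\rho_m)}\log^2\big(\eta\sqrt{\log k}\big),$$
for an explicit $\rho_m\in(0,1)$. The same expansion holds at the knots that minimize the residual sum of squares. Thus ordinary least squares is asymptotically the least favorable rule, and under it the coverage of the tube band tends to zero.

Section 2 gives the results that hold uniformly over the knots. Section 3 treats knots placed by least squares. Section 4 draws the consequences for confidence regions. The proofs are in Section 5.

## 2. Maximal deviation over a class of knots

All limits are as $n\to\infty$ and $k\to\infty$. Let $t^0$ be a nonrandom reference sequence, with spacings $h_j=t^0_j-t^0_{j-1}$ and $h=\min_jh_j$. As in ZSW, assume that for a constant $M_0$,
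$$\max_j|h_{j+1}-h_j|=o(k^{-1}),\qquad \max_jh_j\le M_0h,\tag{3}$$
and that the empirical distribution $Q_n$ of the design satisfies
$$\sup_x|Q_n(x)-Q(x)|=o(k^{-1}),\tag{4}$$
where $Q$ has a positive continuous density $q$ on $[0,1]$. To separate the effect of selection from that of bias, assume also that
$$f\in C^m[0,1],\qquad nk^{-(2m+1)}\log k\to0.\tag{5}$$
The admissible knot sequences are
$$T=\{t:\ |t_j-t_j^0|\le\eta h,\ 1\le j\le k_0\},\qquad\text{where }\eta=\eta_n\to0.\tag{6}$$
Every member of $T$ satisfies (3), with a slightly larger $M_0$. Put
$$L=\log\big(e+\eta\sqrt{\log k}\big),$$
$$\delta=\eta+k\max_j|h_{j+1}-h_j|+k\sup_x|Q_n(x)-Q(x)|+\sup_{|x-y|\le1/k}|q(x)-q(y)|.$$
Then $L\ge1$ and $\delta\to0$.

Let $B$ be the B-spline of order $m$ with knots $0,1,\dots,m$, and define
$$\beta_r=\int B(y)B(y-r)\,dy,\qquad\Pi(z)=\sum_{|r|<m}\beta_rz^r.$$
Up to a constant factor, $z^{m-1}\Pi(z)$ is the Euler–Frobenius polynomial of degree $2m-2$. Its zeros are simple and negative, differ from $-1$, and occur in reciprocal pairs [Schoenberg (1973)]. Let $-\rho=-\rho_m$ be the zero in $(-1,0)$ closest to $-1$, and put $\lambda=\log(1/\rho)$.

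| Spline | $m$ | $\rho_m$ | $2/\lambda$ |
|---|---|---|---|
| linear | 2 | 0.2679 | 1.519 |
| quadratic | 3 | 0.4306 | 2.374 |
| cubic | 4 | 0.5353 | 3.200 |

**THEOREM 2.1** (Maximal deviation). *Under* (3)–(6),
$$\sup_{t\in T}M(t)^2=2\log k+\frac{2L^2}{\lambda}+O_P(L+\delta L^2).\tag{7}$$

**THEOREM 2.2** (Small displacements). *Suppose that* (3)–(6) *hold and* $\eta\sqrt{\log k}\to0$. *Then*
$$\sup_{t\in T}M(t)^2-\inf_{t\in T}M(t)^2\to0\quad\text{in probability}.$$

**REMARK 1.** When $L\to\infty$, the second term in (7) dominates the remainder. It does not involve the design density or the reference knots. If $\eta\to0$ more slowly than every power of $1/\log k$, it is asymptotic to $(\log\log k)^2/(2\lambda)$, which is about $0.80(\log\log k)^2$ for cubic splines.

**REMARK 2.** The following count explains (7) and guides the proof. Moving a knot that lies $j$ intervals from $x$ changes the standardized weights of $\hat f_t(x)$ by about $\eta\rho^{|j|}$. At the level $\sqrt{2\log k}$, two sets of weights behave differently once they are $(\log k)^{-1/2}$ apart. There are therefore about
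$$\prod_j\max\big(1,\ \eta\rho^{|j|}\sqrt{\log k}\big)=\exp\{L^2/\lambda+O(L)\}$$
effectively different fits near each point. Squared logarithms arise in the same way in the entropy of analytic functions [Kolmogorov and Tikhomirov (1959)]. The role of the zeros of $\Pi$ in the weights for equally spaced knots is well known; see Schwarz and Krivobokova (2016).

## 3. Knots placed by least squares

The supremum in (7) refers to an adversary who knows $f$. A practitioner would instead choose
$$\hat t\in\arg\min_{t\in T}\sum_{i=1}^n\{y_i-\hat f_t(x_i)\}^2.\tag{8}$$
Since $k$ is the same throughout $T$, GCV, AIC and BIC all lead to (8).

**THEOREM 3.1** (Least squares is least favorable). *Under* (3)–(6), *every measurable choice of* $\hat t$ *in* (8) *satisfies*
$$M(\hat t)^2=2\log k+\frac{2L^2}{\lambda}+O_P(L+\delta L^2).$$

**REMARK 3.** Criterion (8) is global, whereas $M(t)$ is determined by one local peak. The link is a rigidity property (Lemma 5.6). If a spline space nearly contains the weight function of another knot sequence at a suitable point, then its own weight function at that point is nearly the same. The proof uses only that $\hat t$ cannot be improved by moving a block of $CL$ consecutive knots, for a constant $C$. The conclusion therefore also holds for such blockwise minimizers.

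## 4. Confidence regions

A *placement rule* is any measurable function $\tilde t$ of the data with values in $T$. Pointwise intervals are unaffected by it. Write $\bar\Phi=1-\Phi$, and let $\bar\Phi(z_{\alpha/2})=\alpha/2$.

**THEOREM 4.1** (Confidence interval). *Under* (3)–(6), *for each fixed* $x$ *and every placement rule, the interval* $\hat f_{\tilde t}(x)\pm z_{\alpha/2}s_{\tilde t}(x)$ *covers* $f(x)$ *with probability tending to* $1-\alpha$.

Let $|\gamma_t|$ be the length of the curve traced on the unit sphere of $\mathbb R^n$ by the normalized weight vector of $\hat f_t(x)$, $0\le x\le1$. For fixed $\alpha\in(0,1)$, the critical value $c_t$ of ZSW is the solution $c$ of
$$\frac{|\gamma_t|}{\pi}e^{-c^2/2}+2\bar\Phi(c)=\alpha.\tag{9}$$

**THEOREM 4.2** (Confidence band). *Suppose that* (3)–(6) *hold.*

(i) *If* $\eta\sqrt{\log k}\to0$, *then* $\liminf P\{M(\tilde t)\le c_{\tilde t}\}\ge1-\alpha$ *for every placement rule.*

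(ii) *If* $\eta\sqrt{\log k}\to\infty$, *then* $P\{M(\hat t)\le c_{\hat t}\}\to0$.

(iii) *Let* $\eta\sqrt{\log k}\to\infty$, *and use the critical value* $(2\log k+aL^2/\lambda)^{1/2}$ *with* $a$ *fixed. If* $a>2$, *the coverage tends to one for every placement rule. If* $a<2$, *it tends to zero for* $\hat t$.

**REMARK 4.** Part (ii) holds even for $f=0$, so it is not an effect of bias. The repair in (iii) is cheap, since it changes the critical value by $O\{(\log\log k)^2/\sqrt{\log k}\}=o(1)$.

**REMARK 5.** The theorems remain true if $\sigma$ is replaced by an estimator with $\hat\sigma/\sigma=1+o_P(1/\log k)$. They also apply to an independent random sample from $Q$, independent of the errors, when $k=o(n^{1/2})$. In that case (4) holds in probability, and we may condition on the design.

**REMARK 6.** The results are asymptotic, and for moderate $k$ the remainder in (7) may be comparable to $2L^2/\lambda$. We do not determine the limiting coverage when $\eta\sqrt{\log k}$ has a finite positive limit. We also do not analyze the forward addition rule used in the simulations of ZSW.

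## 5. Proofs of theorems

Throughout, $n$ is large, $\eta\le1/8$, and $c,C,\theta$ are positive constants that do not depend on $n$, $t$ or $x$. Put
$$\ell=\log k,\qquad\omega=\ell^{-1/2}.$$
Note that $h\asymp1/k$ and $L\le C\log\ell$. Inner products and norms are those of $L_2(Q_n)$. The process
$$Z(w)=\frac1{\sigma\sqrt n}\sum_iw(x_i)\varepsilon_i$$
is centered Gaussian with covariance $\langle w,w'\rangle$. For a unit vector $g$, the process $Z_g(w)=Z(w)-\langle w,g\rangle Z(g)$ is independent of $Z(g)$.

We use the Sudakov–Fernique inequality [Adler and Taylor (2007)] and Gaussian concentration [Boucheron, Lugosi and Massart (2013)]. The latter states that a supremum $S$ of centered jointly Gaussian variables, with standard deviations at most $s$, satisfies
$$Ee^{a(S-ES)}\le e^{a^2s^2/2},\qquad P(S>ES+y)\le e^{-y^2/(2s^2)}\qquad(a,y\ge0).$$

Extend each $t\in T$ by $t_{-j}=-jh$ and $t_{k_0+1+j}=1+jh$ for $1\le j<m$. The B-splines
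$$N_j(y)=(t_j-t_{j-m})\sum_{p=j-m}^j\frac{(t_p-y)_+^{m-1}}{\prod_{j-m\le p'\le j,\ p'\ne p}(t_p-t_{p'})},\qquad1\le j\le k,\tag{10}$$
have supports $[t_{j-m},t_j]$ and sum to one on $[0,1]$. Since $m\ge2$, they are Lipschitz with constant $C/h$ in $y$ and in each knot. Let $\varphi_j=h^{-1/2}N_j$ and $\Gamma=(\langle\varphi_j,\varphi_l\rangle)$.

By (4) and integration by parts, $\int_Ip^2\,dQ_n\asymp\int_Ip^2\,dx$ for polynomials $p$ of degree less than $m$ and intervals $I\subset[0,1]$ of length at least $h/4$. On a knot interval $I$, the $m$ nonzero B-splines form a basis of these polynomials. Rescaling and compactness give
$$\Big\|1_I\sum_ju_j\varphi_j\Big\|^2\asymp\sum_{j:\ N_j\not\equiv0\text{ on }I}u_j^2.\tag{11}$$
Hence the eigenvalues of $\Gamma$ lie in $[c,C]$. A symmetric band matrix with this property and fixed bandwidth has an inverse with entries bounded by $Ce^{-\theta|j-l|}$ [Demko (1977)]. This applies to $\Gamma$ and to its principal submatrices, as in Lemma 6.3 of ZSW.

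Let $K_{t,x}=\sum_j(\Gamma^{-1}\varphi(x))_j\varphi_j$. Then $\langle K_{t,x},s\rangle=s(x)$ for $s\in S(t)$, and
$$\hat f_t(x)=n^{-1}\sum_iK_{t,x}(x_i)y_i,\qquad s_t(x)=\sigma\|K_{t,x}\|/\sqrt n,\qquad\|K_{t,x}\|^2\asymp h^{-1}.$$
We call $g_{t,x}=K_{t,x}/\|K_{t,x}\|=\sum_ju_j\varphi_j$ a *kernel*, and put $U_j=\max_{|l-j|\le3m}|u_l|$.

Let $i=i(x)$ be an index with $x\in[t^0_{i-1},t^0_i]$. For every $t\in T$, $N_j(x)=0$ unless $i-1\le j\le i+m$. Demko's bound and the identity $g_{t,x}(x)=\|K_{t,x}\|$ give
$$U_j\le Ce^{-\theta|j-i|}\ \text{ for all }j,\qquad U_j\ge c\ \text{ for }i-m-1\le j\le i+m.\tag{12}$$

Let $p_x$ be the Taylor polynomial of $f$ at $x$, of degree $m-1$, and put $\mu_x(w)=\sqrt n\,\langle w,f-p_x\rangle/\sigma$. Then
$$\frac{\hat f_t(x)-f(x)}{s_t(x)}=Z(g_{t,x})+\mu_x(g_{t,x}),\qquad|\mu_x(g_{t,x})|\le C\sqrt{nh^{2m+1}}=o(\omega),\tag{13}$$
by (12) and (5). Thus $M(t)$ differs by $o(\omega)$, uniformly in $t$, from
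$$M^\circ(t)=\sup_x|Z(g_{t,x})|.$$
Once $\sup_tM^\circ(t)=O_P(1/\omega)$ has been shown, their squares differ by $o_P(1)$. It therefore suffices to prove the expansions for $M^\circ$.

The first two lemmas describe the dependence of the kernel on $t$ and $x$. For $t,t^*\in T$, write $\Delta_j=|t_j-t_j^*|/h$.

**LEMMA 5.1.** *With* $U_j$ *computed at* $(t,x)$,
$$\|g_{t,x}-g_{t^*,x^*}\|^2\le C\Big\{|x-x^*|^2/h^2+\sum_jU_j^2\Delta_j^2\Big\},\tag{14}$$
$$\|g_{t,x}-g_{t,x^*}\|\ge c\min(1,|x-x^*|/h).\tag{15}$$

**PROOF.** For fixed knots, $\|K_{t,x}-K_{t,x^*}\|\le C|\varphi(x)-\varphi(x^*)|\le Ch^{-3/2}|x-x^*|$. So we may take $x^*=x$ in (14).

Let $\alpha$ and $\alpha^*$ be the coefficient vectors of $K_{t,x}$ and $K_{t^*,x}$, and let $R^2=\sum_jU_j^2\Delta_j^2$. We have
$$\Gamma^*(\alpha-\alpha^*)=(\Gamma^*-\Gamma)\alpha+\varphi(x)-\varphi^*(x).$$
The matrix $\Gamma^*-\Gamma$ is banded, and its $(j,l)$ entry is at most $C\max_{|p-l|\le2m}\Delta_p$ in absolute value. So the first term on the right has Euclidean norm at most $Ch^{-1/2}R$. The same bound holds for $\varphi(x)-\varphi^*(x)$, by the second part of (12). Hence $|\alpha-\alpha^*|\le Ch^{-1/2}R$.

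Since the supports have bounded overlap, also $\|\sum_j\alpha_j(\varphi_j-\varphi_j^*)\|\le Ch^{-1/2}R$. Therefore $\|K_{t,x}-K_{t^*,x}\|\le Ch^{-1/2}R$, and normalization gives (14).

For (15), it suffices to find $s\in S(t)$ with
$$\|s\|\le C,\qquad s(x^*)=0,\qquad|s(x)|\ge ch^{-1/2}\min(1,|x-x^*|/h),$$
because then $\langle g_{t,x}-g_{t,x^*},s\rangle=s(x)/\|K_{t,x}\|$. Choose $j$ with $N_j(x)\ge1/m$. If $N_j(x^*)=0$, take $s=\varphi_j$. Otherwise $|x-x^*|\le Ch$. In that case expand $h^{-3/2}(y-x^*)$ in B-splines and retain the terms whose supports contain $x$ or $x^*$. □

A *box* is a set of pairs $(t,x)\in T\times[0,1]$ in which $x$ ranges over a subinterval of one reference interval, of length at most $ah$, and each $t_j$ ranges over an interval of length $a_jh$.

**LEMMA 5.2.** *Suppose that* $U_j\le\bar U_j$ *on a box, and let* $g_0$ *be one of its kernels. The set of its kernels has diameter at most* $C(a^2+\sum_j\bar U_j^2a_j^2)^{1/2}$. *Moreover,*
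$$E\sup_g|Z(g-g_0)|+E\sup_g|Z_{g_0}(g)|\le C\Big(a+\sum_j\bar U_ja_j\Big).$$

**PROOF.** The bound on the diameter is (14). By (14), the increments of $Z(g_{t,x})$ are dominated by those of $Ch^{-1}(x\zeta_0+\sum_j\bar U_jt_j\zeta_j)$, where the $\zeta_j$ are independent standard normal. The Sudakov–Fernique inequality and symmetry bound the first expectation. For the second, use $Z_{g_0}(g)=Z(g-g_0)-\langle g-g_0,g_0\rangle Z(g_0)$. □

The midpoints of the reference intervals divide $[0,1]$ into cells $C_0,\dots,C_{k_0+1}$, with $t_j^0\in C_j$. Write $\|w\|_j=\|w1_{C_j}\|$. For a kernel $g_{t,x}$, define $D_j$ by requiring that its polynomial pieces to the right and left of $t_j$ differ by $h^{1/2-m}D_j(y-t_j)^{m-1}$.

**LEMMA 5.3.** *Let* $t,t^*\in T$. *For* $w\in S(t)+S(t^*)$, *the supremum of* $|w|$ *and the total variation of* $w$ *on* $C_j$ *are at most* $Ch^{-1/2}\|w\|_j$. *In addition,*
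$$\operatorname{dist}(g_{t,x},S(t^*))^2\ge c\sum_jD_j^2\Delta_j^2.\tag{16}$$

**PROOF.** On the two end cells $w$ is a polynomial. On any other cell,
$$w(y)=p_-(y)+e(y-t_j)_+^{m-1}+e^*(y-t_j^*)_+^{m-1}.$$
Let $p_+$ be the rightmost polynomial piece. Each of $p_\pm$ agrees with $w$ on a subinterval of $C_j$ of length $h/4$. Hence $|p_\pm^{(r)}|\le Ch^{-r-1/2}\|w\|_j$ on $C_j$.

Differentiating $p_+-p_-$ exactly $m-2$ times at $t_j^*$ gives $(m-1)!\,e\,(t_j^*-t_j)$. Thus
$$|e|\,|t_j-t_j^*|\le Ch^{3/2-m}\|w\|_j,\tag{17}$$
and the same holds for $e^*$. This bounds the middle piece of $w$ by $Ch^{-1/2}\|w\|_j$. The bound on the variation follows because $w$ is continuous and has at most three polynomial pieces on $C_j$.

For $w=g_{t,x}-s$ with $s\in S(t^*)$, (17) reads $|D_j|\Delta_j\le C\|w\|_j$. Squaring and summing gives (16). □

Call an index $i$ *interior* if $2\ell\le i\le k-2\ell$. Let $b_p$, $p\in\mathbb Z$, be the Laurent coefficients of $1/\Pi$ on the unit circle.

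**LEMMA 5.4.** *We have* $(-1)^pb_p>0$, *and* $b_p/(-\rho)^{|p|}$ *has a positive limit as* $|p|\to\infty$. *For fixed* $p$ *and* $p'$, *uniformly in* $t\in T$ *and interior* $i$,
$$q(t_i^0)\,\frac{h_i}{h}\,(\Gamma^{-1})_{i+p,\,i+p'}\to b_{p-p'}.$$

**PROOF.** The function $\Pi(z)$ is a positive multiple of $\prod_{l=1}^{m-1}(1+\varrho_lz)(1+\varrho_l/z)$, where $1>\rho=\varrho_1>\varrho_2>\dots>0$. Geometric series give the signs of the $b_p$, and partial fractions give their asymptotics.

For $|j-i|\le\ell$ and $|r|<m$, (4) and the Lipschitz property of (10) give
$$\Gamma_{j,j+r}=q(t_j^0)\frac{h_j}{h}\{\beta_r+O(\delta)\}.\tag{18}$$
By Demko's bound, every subsequential limit of the rescaled column $i+p'$ of $\Gamma^{-1}$ is a summable sequence $(v_p)$. By (18) it satisfies $\sum_r\beta_rv_{p+r}=1\{p=p'\}$. Since $\Pi$ has no zero on the unit circle, $v_p=b_{p-p'}$. □

The next lemma identifies the exact rate of decay of a kernel and of its jumps. Its proof is an invariant cone argument of the Poincaré–Perron type.

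**LEMMA 5.5.** *There are a constant* $C_0$ *and a compact interval* $\Xi\subset(0,1)$ *of positive length with the following properties. Put* $r_\pm=\rho\pm C_0\delta$. *Let* $t\in T$, *let* $i=i(x)$ *be interior, and let* $|j-i|\le(\log\ell)^2$. *Then*
$$U_j\le Cr_+^{|j-i|}.\tag{19}$$
*If, in addition,* $x=t^0_{i-1}+\xi h_i$ *with* $\xi\in\Xi$, *then*
$$|D_j|\ge c\max\big(U_j,\ r_-^{|j-i|}\big).\tag{20}$$

**PROOF.** We treat $j\ge i$; the other side follows by reflection. For $j>i+m$ we have $(\Gamma u)_j=0$. Put $v_j=(u_{j-m+1},\dots,u_{j+m-2})$. By (18),
$$v_{j+1}=(H+E_j)v_j,\qquad\|E_j\|\le C\delta,\qquad i+m<j\le i+\ell,$$
where $H$ is the companion matrix of $z^{m-1}\Pi(z)$.

Use the maximum norm in a basis of eigenvectors of $H$, each scaled so that its entry in the position of $u_j$ is one. Split the coordinates of $v_j$ into three groups: $v_j^c$ for the eigenvalue $-\rho$, $v_j^s$ for the eigenvalues of smaller modulus, and $v_j^u$ for those of modulus at least $1/\rho$. Let $Y_j=\max(|v_j^s|,|v_j^c|)$. Fix $\kappa\in(0,1/2)$ so small that
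$$|v_j^s|,\ |v_j^u|\le2\kappa|v_j^c|\quad\text{implies}\quad|u_j-v_j^c|\le|v_j^c|/2.\tag{21}$$

*The upper bound.* If $|v_j^u|>\kappa Y_j$, then
$$|v_{j+1}^u|\ge(\rho^{-1}-C\delta/\kappa)|v_j^u|\ge|v_j^u|,\qquad\kappa Y_{j+1}\le(\rho+C\delta)|v_j^u|<|v_{j+1}^u|.$$
So this inequality persists, and $|v^u|$ does not decrease up to the index $i+\lfloor\ell\rfloor$. At that index (12) bounds it by $\nu=Ce^{-\theta\ell}$. Consequently, in all cases,
$$|v_j^u|\le\kappa Y_j+\nu.\tag{22}$$
It follows that $Y_{j+1}\le r_+Y_j+\nu$. Since $\nu=o\{(\rho/2)^{2(\log\ell)^2}\}$, we obtain $\|v_j\|\le Cr_+^{j-i}$ for $j-i\le2(\log\ell)^2$. This proves (19).

*The starting values.* Let $\xi$ range over a compact subinterval of $(0,1)$. By Lemma 5.4, for each fixed $p$,
$$u_{i+p}=A_n\{u_p^\infty(\xi)+o(1)\},\qquad u_p^\infty(\xi)=\sum_{l=0}^{m-1}b_{p-l}B(\xi+m-1-l),$$
where $c\le A_n\le C$ and $A_n$ does not depend on $p$. The $m$ polynomials $\xi\mapsto B(\xi+m-1-l)$ are linearly independent. Hence $u_p^\infty(\xi)/(-\rho)^{|p|}$ converges to a nonzero polynomial in $\xi$ as $p\to+\infty$, and likewise as $p\to-\infty$.

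Choose a compact interval $\Xi_0\subset(0,1)$ on which neither polynomial vanishes. There is then a fixed $j_0>m$ such that, for $\xi\in\Xi_0$ and large $n$,
$$|v^s_{i+j_0}|\le\kappa|v^c_{i+j_0}|,\qquad|v^c_{i+j_0}|\ge c.$$

*The lower bound.* Suppose that $|v_j^s|\le\kappa|v_j^c|$ and $|v_j^c|\ge\nu/\kappa$. By (22), $|v_j^u|\le2\kappa|v_j^c|$, so $\|v_j\|=|v_j^c|$. Hence
$$v_{j+1}^c=\{-\rho+O(\delta)\}v_j^c,\qquad|v_{j+1}^s|\le(\varrho_2\kappa+C\delta)|v_j^c|\le\kappa|v_{j+1}^c|.$$
For $m=2$ there is no component $v^s$. By induction these relations hold for $j_0\le j-i\le2(\log\ell)^2$. In this range (21) shows that the $u_j$ alternate in sign, that consecutive ones have comparable moduli, and that $|u_j|\ge cr_-^{j-i}$.

By (10),
$$D_j=\sum_{s=0}^m(-1)^{m+s}d_{j,s}u_{j+s},\qquad d_{j,s}=\Big(\frac h{h_j}\Big)^{m-1}\Big\{\frac1{(m-1)!}\binom ms+O(\delta)\Big\}.$$
Alternation prevents cancellation in this sum, so (20) holds for $|j-i|>j_0+3m$.

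For each of the finitely many remaining values $p=j-i$, up to a factor of modulus between $c$ and $C$, $D_j$ converges to
$$\sum_{l=0}^{m-1}B(\xi+m-1-l)\sum_{s=0}^m(-1)^s\binom msb_{p+s-l}.$$
The inner sums are nonzero because the $b_p$ alternate. So this is a nonzero polynomial in $\xi$. Choose $\Xi\subset\Xi_0$ to avoid the zeros of these finitely many polynomials. Then $|D_j|\ge c$ for the remaining $j$, which proves (20). □

Call $x$ *regular* if $x=t^0_{i-1}+\xi h_i$ with $i$ interior and $\xi\in\Xi$.

**LEMMA 5.6** (Rigidity). *Let* $x$ *be regular, and let* $t,t^*\in T$ *agree for* $|j-i|>(\log\ell)^2$. *Then*
$$\|g_{t,x}-g_{t^*,x}\|+\Big(\sum_jr_-^{2|j-i|}\Delta_j^2\Big)^{1/2}\le C\operatorname{dist}(g_{t,x},S(t^*)).$$

**PROOF.** Combine (14), (20) and (16). □

The last lemma bounds the noise available to a block of moving knots. Let $i$ be interior and $1\le J\le(\log\ell)^2$. Suppose that $t,t^*\in T$ agree for $|j-i|>J$. Then
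$$S_0=\operatorname{span}\{N_j:|j-i|>J+m\}$$
is the same for both sequences. Let $V_i$ be the set of $w\in S(t)+S(t^*)$ orthogonal to $S_0$, where $(t,t^*)$ ranges over all such pairs.

**LEMMA 5.7.** *We have* $E\sup\{|Z(w)|:w\in V_i,\ \|w\|\le1\}\le C\sqrt J$. *If* $i(x)=i$, *then* $|\mu_x(w)|\le\|w\|$ *for all* $w\in V_i$.

**PROOF.** Let $w\in V_i$. On $[t_{i+J+1},1]$ it has the form $\sum_{j>i+J+1}u_j\varphi_j$, and $\sum u_j^2\le C\|w\|^2$ by (11). By orthogonality to $S_0$, the vector $(u_j)_{j>i+J+m}$ solves a linear system whose matrix is a principal submatrix of $\Gamma$. The right side is confined to the first $m-1$ rows and has norm at most $C\|w\|$. Demko's bound, and the same argument on the left, give
$$\|w\|_j\le Ce^{-\theta(|j-i|-J)_+}\|w\|.\tag{23}$$

Let $W_j$ be the maximum of $h^{-1/2}|Z(1_I)|$ over initial subintervals $I$ of $C_j$. Doob's inequality gives $EW_j^2\le4Q_n(C_j)/h\le C$. Summation by parts and Lemma 5.3 give $|Z(w1_{C_j})|\le C\|w\|_jW_j$. Therefore
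$$|Z(w)|\le C\|w\|\Big\{\Big(\sum_{|j-i|\le J}W_j^2\Big)^{1/2}+\sum_{|j-i|>J}e^{-\theta(|j-i|-J)}W_j\Big\},$$
which proves the first claim.

On $C_j$ we have $|f-p_x|\le C\{(|j-i|+1)h\}^m$. So (23) and (5) give $|\mu_x(w)|\le CJ^{m+1}\sqrt{nh^{2m+1}}\,\|w\|=o(\|w\|)$. □

We will twice use the following estimate, valid for $r=\rho+O(\delta)$ and any constant $A>0$:
$$\sum_{j\in\mathbb Z}\log_+\big(A\eta r^{|j|}/\omega\big)=L^2/\lambda+O(L+\delta L^2).\tag{24}$$
It follows by summing an arithmetic progression.

**PROOF OF THE UPPER BOUND IN THEOREM 2.1.** Fix a reference interval $i$. Let $\bar U_j=Cr_+^{|j-i|}$ if $i$ is interior and $|j-i|\le(\log\ell)^2$, and let $\bar U_j=Ce^{-\theta|j-i|}$ otherwise. Divide the interval into at most $C/\omega$ parts of length at most $\omega h$. Divide the range of $t_j$ into $\max(1,\lceil\eta\bar U_j/\omega\rceil)$ equal parts.

By (24), an interior interval yields at most $\omega^{-1}\exp\{L^2/\lambda+C(L+\delta L^2)\}$ boxes. The $O(\ell)$ other intervals together yield at most $C\ell\omega^{-1}e^{CL^2}\le k$ boxes.

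In each box $\bar U_ja_j\le2\min(\omega,\eta\bar U_j)$. Fix a kernel $g_0$ of the box, and let $S=\sup_g|Z_{g_0}(g)|$. By Lemma 5.2, $ES\le CL\omega$, and the squared diameter is at most $CL\omega^2$. Also $\sup_g|Z(g)|\le|Z(g_0)|+S$, and the two terms are independent.

The normal hazard rate is at most $u+1$ on $(-\infty,u]$, so $\bar\Phi(u-s)\le\bar\Phi(u)e^{(u+1)s}$ for $u,s\ge0$. For $1/\omega\le u\le2/\omega$, concentration therefore gives
$$P\Big(\sup_g|Z(g)|>u\Big)\le2\bar\Phi(u)\,Ee^{(u+1)S}\le\omega\,e^{CL-u^2/2}.\tag{25}$$
Summing over the boxes,
$$P\Big(\sup_{t\in T}M^\circ(t)>u\Big)\le k\exp\{L^2/\lambda+C(L+\delta L^2)-u^2/2\}.$$
This proves the upper bound in (7). In particular, $\sup_tM^\circ(t)\le2/\omega$ with probability tending to one. □

**PROOF OF THEOREM 3.1 AND THE LOWER BOUND IN THEOREM 2.1.** Since $M^\circ(\hat t)\le\sup_tM^\circ(t)$, it remains to bound $M^\circ(\hat t)$ from below.

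Take $J=\lceil C_1L\rceil$, with $C_1$ so large that two conditions hold. First, $\eta r_-^J<\omega$. Second, moving only knots with $|j-i(x)|>J$ changes $g_{t,x}$ by at most $\omega$ in norm. The second condition can be met by (12) and (14).

*Step 1: a separated family of kernels.* For $k/4\le i\le3k/4$, let $F_i$ be the family of kernels $g_{t,x}$ with
$$x=t^0_{i-1}+p_0\omega h_i,\qquad t_j=t^0_j+p_j\,\omega\,r_-^{-|j-i|}h.$$
Here the $p$'s are integers with $p_0\omega\in\Xi$ and $|p_j|\le\eta r_-^{|j-i|}/\omega$. Thus $p_j=0$ for $|j-i|>J$, $1\le j\le k_0$. Let $F$ be the union of the $F_i$. By (24),
$$\log(\omega|F|)=\ell+L^2/\lambda+O(L+\delta L^2).\tag{26}$$

Let $g=g_{t,x}\in F_i$ and $g^*=g_{t^*,x^*}\in F_{i^*}$, and put $d=\|g-g^*\|$.

If $i=i^*$, then $\operatorname{dist}(g,S(t^*))\le d$. Lemma 5.6 gives $\omega^2\sum_{j\ge1}(p_j-p_j^*)^2\le Cd^2$ and $\|g-g_{t^*,x}\|\le Cd$. Hence $\|g_{t^*,x}-g^*\|\le Cd$, and (15) gives $\omega|p_0-p_0^*|\le Cd$. So
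$$d^2\ge c\,\omega^2|p-p^*|^2.\tag{27}$$

If $i\ne i^*$, then $|x-x^*|\ge ch$. By (12) and (14), $g$ and $g^*$ are within $C\eta$ of $g_{t^0,x}$ and $g_{t^0,x^*}$. Thus $d\ge c$ by (15). If $|i-i^*|>\ell$, then (12) also gives $|\langle g,g^*\rangle|\le\ell^{-2}$.

*Step 2: some kernel has a high value.* Let $A$ be a large constant. The constants $c$ and $C$ below do not depend on it. Put
$$u^2=2\log(\omega|F|)-AL,\qquad X=\#\{g\in F:Z(g)>u\}.$$
Then $u\sim\sqrt2/\omega$ and $EX=|F|\bar\Phi(u)\asymp e^{AL/2}$.

For two kernels at distance $d$, with correlation $r=1-d^2/2$,
$$P\{Z(g)>u,\ Z(g^*)>u\}\le\bar\Phi\big(u\sqrt{2/(1+r)}\big)\le\bar\Phi(u)e^{-u^2d^2/8}.$$
The last step uses that $\bar\Phi(y)e^{y^2/2}$ decreases. Fix $g\in F_i$. By (27), the sum of $e^{-u^2d^2/8}$ over $g^*\in F_i$ is at most
$$\Big(\sum_{z\in\mathbb Z}e^{-cz^2}\Big)^{2J+2}\le e^{CL}.$$
The sum over $0<|i-i^*|\le\ell$ is at most $C\ell|F_i|e^{-c\ell}=o(1)$.

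For $|i-i^*|>\ell$, recall that the derivative of the joint tail with respect to $r$ is the bivariate normal density at $(u,u)$. The covariance of the two indicators is therefore at most $C\ell^{-2}e^{-u^2}=o(\bar\Phi(u)^2)$.

It follows that $\operatorname{Var}X\le e^{CL}EX+o((EX)^2)$. By Chebyshev's inequality,
$$P(X=0)\le Ce^{CL-AL/2}+o(1).\tag{28}$$

*Step 3: the remaining noise near that kernel is small.* For $g=g_{t,x}\in F_i$, define
$$\Lambda_g=\sup_{w\in V_i,\ \|w\|\le1}|Z_g(w)|+\omega^{-1}\sup_{t'}|Z_g(g_{t',x})|,$$
where $t'$ ranges over the members of $T$ that agree with $t$ for $|j-i|\le J$. Lemmas 5.7 and 5.2 give $E\Lambda_g\le C\sqrt L$. Moreover, $\Lambda_g$ is a supremum of Gaussian variables with standard deviations at most $2$, and it is independent of $Z(g)$. With $\Lambda=A\sqrt L$,
$$P\{Z(g)>u\text{ and }\Lambda_g>\Lambda\text{ for some }g\in F\}\le Ce^{AL/2-(A-C)^2L/8}.\tag{29}$$

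Recall that $L\ge1$. By (28), (29) and the upper bound already proved, the following event has limiting probability as close to one as we wish when $A$ is large. There is $g=g_{t,x}\in F_i$, for some $i$, such that
$$z:=Z(g)\in(u,2/\omega],\qquad\Lambda_g\le\Lambda.$$
The rest of the argument is deterministic on this event.

*Step 4: least squares finds the high value.* Let $t'\in T$ agree with $t$ for $|j-i|\le J$ and with $\hat t$ elsewhere. Put $g'=g_{t',x}$. Then $\|g'-g\|\le\omega$ and $|Z_g(g')|\le\Lambda\omega$, so
$$Z(g')\ge z(1-\omega^2/2)-\Lambda\omega.\tag{30}$$
Let $S_0$ be the common subspace of $S(t')$ and $S(\hat t)$ defined before Lemma 5.7. Its members vanish at $x$. By the reproducing property, both $g'$ and $\hat g=g_{\hat t,x}$ are orthogonal to $S_0$.

Let $v\in S(\hat t)\cap S_0^\perp$ be a unit vector, and put $d=\|v-g\|$. Then $v-g'\in V_i$ and $\|v-g'\|\le d+\omega$. Since $\langle v,g\rangle=1-d^2/2$,
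$$|Z(v)-z(1-d^2/2)|=|Z_g(v)|\le\Lambda(d+2\omega).\tag{31}$$

Subtracting $p_x$ from the responses changes no residual sum of squares. Hence, for $t''\in\{t',\hat t\}$, the residual sum of squares equals a common quantity minus
$$\sigma^2\sup\big\{(Z(v)+\mu_x(v))^2:\ v\in S(t'')\cap S_0^\perp,\ \|v\|=1\big\}.$$
By (8), some unit vector $v\in S(\hat t)\cap S_0^\perp$ therefore satisfies $Z(v)+\mu_x(v)\ge Z(g')+\mu_x(g')$. By Lemma 5.7, $Z(v)\ge Z(g')-(d+\omega)$.

Combining this with (30) and (31), and using $z\omega\le2$ and $\Lambda\ge1$, we get
$$zd^2/2\le2\Lambda d+5\Lambda\omega.$$
Since $z\ge1/\omega$, this forces $d\le8\Lambda\omega$. Thus $\operatorname{dist}(g',S(\hat t))\le9\Lambda\omega$. Lemma 5.6, applied to $t'$ and $\hat t$, now gives $\|\hat g-g\|\le C\Lambda\omega$.

Apply (31) to $v=\hat g$. We obtain $Z(\hat g)\ge z-C\Lambda^2\omega$, and so
$$M^\circ(\hat t)^2\ge u^2-CA^2L.$$
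Together with (26), this is the required lower bound. □

**PROOF OF THEOREM 2.2.** Let $\tau=\max(\eta/\omega,\omega)$, so that $\tau\to0$. Cover $T\times[0,1]$ by at most $Ck/(\tau\omega)$ boxes $T\times I$ with $|I|\le\tau\omega h$. For each box define $g_0$ and $S$ as in (25). By (12) and Lemma 5.2, its diameter and $ES$ are at most $C\tau\omega$.

Fix $A$ and put $u^2=2\ell-A$. The argument for (25), the Cauchy–Schwarz inequality and concentration give
$$P\Big(\sup_g|Z(g)|>u,\ S>\sqrt\tau\,\omega\Big)\le2\bar\Phi(u)\,E\big[e^{(u+1)S};\ S>\sqrt\tau\,\omega\big]\le C\bar\Phi(u)e^{-c/\tau}.$$
The sum over all boxes is at most $Ce^{A/2}\tau^{-1}e^{-c/\tau}$, which tends to zero.

By Theorem 2.1, $u<\sup_tM^\circ(t)\le2/\omega$ with limiting probability close to one when $A$ is large. On this event, apart from a set of vanishing probability, the box in which the supremum is attained has $S\le\sqrt\tau\,\omega$. On that box,
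$$|Z(g)-Z(g_0)|\le S+|Z(g_0)|\,\|g-g_0\|^2/2=o(\omega).$$
The box contains a kernel for every $t\in T$. Hence $\sup_tM^\circ(t)-\inf_tM^\circ(t)=o_P(\omega)$, and the theorem follows. □

**PROOF OF THEOREM 4.1.** Apply Lemma 5.2 and (12) to the box $T\times\{x\}$. This gives $E\sup_t|Z(g_{t,x})-Z(g_{t^0,x})|\le C\eta\to0$. Since $Z(g_{t^0,x})$ is standard normal, the result follows from (13). □

**PROOF OF THEOREM 4.2.** The length $|\gamma_t|$ is that of the curve $x\mapsto g_{t,x}$. Its speed is
$$\frac{\{(\dot\varphi'\Gamma^{-1}\dot\varphi)(\varphi'\Gamma^{-1}\varphi)-(\dot\varphi'\Gamma^{-1}\varphi)^2\}^{1/2}}{\varphi'\Gamma^{-1}\varphi},$$
where the dot denotes differentiation in $x$ and the prime denotes transposition. By Lemma 5.4 and (10), the length of the arc over an interior knot interval converges to a constant $\gamma_m$, uniformly in the interval and in $t\in T$. By (15), $\gamma_m>0$. By (14), each of the $O(\ell)$ other arcs has bounded length. Thus $|\gamma_t|/k\to\gamma_m$, and (9) gives
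$$c_t^2=2\log k+2\log\{\gamma_m/(\pi\alpha)\}+o(1)\tag{32}$$
uniformly in $t\in T$.

For nonrandom $t$ and every $c>0$, the probability $P\{M^\circ(t)>c\}$ is at most the left side of (9) [Hotelling (1939); Naiman (1986); Johansen and Johnstone (1990)]. Under the assumption of (i), Theorem 2.2, (13) and (32) give
$$M(\tilde t)-c_{\tilde t}=M^\circ(t^0)-c_{t^0}+o_P(\omega).$$
For $t=t^0$, replacing $c_{t^0}$ by $c_{t^0}-o(\omega)$ changes the left side of (9) by $o(1)$. This proves (i).

If $\eta\sqrt{\log k}\to\infty$, then $L\to\infty$ and $L+\delta L^2=o(L^2)$. Part (ii) follows from Theorem 3.1 and (32). Part (iii) follows from Theorems 2.1 and 3.1. □
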